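# How Few Samples per Client Are Enough to Learn a Shared Representation in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning (FL), the clients' models often lie in a common $k$-dimensional subspace of $\mathbb R^p$, which must be learned from only $n$ samples per client. Moment methods work for very small $n$, but their error does not vanish with the noise. Alternating methods avoid this error floor, but their guarantees need $n$ to be a large multiple of $k$. We close the gap for Gaussian features and well-conditioned client models. For every $2\le n\le p$ and every noise level up to the signal level, we determine the number of clients needed for accuracy $\varepsilon$, up to logarithmic factors, and attain it in polynomial time. Without noise, this number grows as $\varepsilon^{-2}$ for $n<k$, grows as $\varepsilon^{-1}$ for $n=k$, and stays bounded for $n>k$. In particular, $k+1$ samples per client and $\widetilde O(pk)$ clients suffice for exact recovery.

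## 1 Introduction

A standard way to handle heterogeneous data in FL is to let the clients share a representation while each keeps a small personal head. In the linear version, client $i$ has the ground truth $B_*\alpha_i$, where $B_*\in\mathbb R^{p\times k}$ is common and $\alpha_i\in\mathbb R^k$ is personal. The same problem is studied as linear meta-learning and as column-wise compressed sensing.

Existing theory covers two separate regimes. When the noise is comparable to the signal, the optimal number of clients is $(pk/n+pk^2/n^2)/\varepsilon^2$ up to logarithms [5]. When the noise is small, alternating methods do much better, provided that every client can fit its own head stably [6–9]. Neither theory describes the transition near $n=k$, where a client can barely determine its head. This leaves the following question.

> **(Q)** For a given local sample size and noise level, how many clients are needed to learn the representation, and can an efficient algorithm attain this number?

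Our starting point is the analysis of over-parameterized FedAvg by Ju, Yang, Liu, Liang and Shroff [1]. Their key step is that, by rotational symmetry, a client's minimum-norm fit has a mean equal to a known multiple of its target. A poor local fit is therefore useful after averaging, and the error across rounds follows a second-moment recursion. They consider one global model. We apply this idea to the personal heads, where it lets a client spend only part of its data on the head. The rest measures the error of the representation, along the directions in which the head has the least effect.

Our contributions are the following.

- We give a federated algorithm and a lower bound for all estimators that answer (Q) up to logarithmic factors. For fixed positive noise and $n\ne k-1$, they match up to constants as $\varepsilon\to0$.
- We show that noiseless recovery is possible in polynomial time as soon as $n\ge k+1$, using $\widetilde O(pk/(n-k))$ clients. For $n\ge2k$, this is $\widetilde O(pk)$ samples in total.
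- We show that the quantity causing the double-descent peak for an individual client measures the information that the client supplies to the server.

Section 2 discusses earlier work, Section 3 gives the model and algorithm, and Section 4 states the results. Sections 5 and 6 analyze the algorithm, and Section 7 concludes. The supplemental material contains the remaining proofs.

## 2 Related Work

**1) Moment and convex methods.** Spectral estimators were analyzed in [2–4]. Niu, Su, Xu and Yang [5] obtained the optimal rate for noise of constant order, which is the closest minimax result to ours. Trace-norm regularization also tolerates small $n$ [10]. These error bounds all retain a term that does not vanish with the noise. Our initialization is the split-sample estimator of [3–5].

**2) Alternating methods.** AltMinGD [6], FedRep [7] and AltGDmin [8, 9] converge linearly without noise. Their guarantees require $n$ to be at least a large multiple of $k$, and at least order $pk^2$ samples in total. These methods, like GROUSE [11], update the representation by the product of a residual and a fitted head. We keep this form, but choose the two factors differently.

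**3) Minimal local sample sizes.** In matrix completion, $k+1$ entries per column can identify a generic subspace through polynomial equations [12]. For classification, $k+2$ samples per task suffice given a number of tasks exponential in $k$ [13]. To our knowledge, efficient recovery at $n=k+1$ with nearly the fewest clients, and the rates near $n=k$, were not known for regression.

**4) Double descent.** Interpolating $n$ Gaussian samples with $k>n+1$ parameters amplifies the noise variance by $n/(k-n-1)$ [14]. This factor enters the FedAvg error in [1]. It reappears in our lower bound with the opposite role.

## 3 System Model

### 3.1 The Ground-Truth Model and Training Samples

There are $M$ independent clients. Client $i$ holds $X_i\in\mathbb R^{n\times p}$ and
$$y_i=X_iB_*\alpha_i+\sigma\xi_i ,$$
where $B_*$ has $k$ orthonormal columns. Throughout, $2\le n\le p$, $2k\le p$ and $0\le\sigma\le1$. We omit the index $i$ when discussing one client.

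### 3.2 Data Distribution and Heterogeneity

**Assumption 1.** The entries of $X_i$ and $\xi_i$ are independent standard Gaussians, independent of the heads.

**Assumption 2.** The heads are i.i.d. from an unknown law satisfying, for a constant $\kappa\ge14$,
$$\Lambda:=\mathbb E\,\alpha\alpha^\top\succeq\frac{I}{\kappa k},\qquad \mathbb E\,(1+\|\alpha\|^2)\alpha\alpha^\top\preceq\frac{\kappa I}{k},\qquad \mathbb E\,e^{\|\alpha\|^2/\kappa}\le2 .$$

For a suitable $\kappa$, this covers every bounded law whose second moment is of order $I/k$. It always covers centered Gaussians with covariance between $I/k$ and $2I/k$. The learner knows $k$, $\sigma$ and $\kappa$.

### 3.3 Federated Learning Process

Let $\nu=\min(n,k)$ and $r=\lceil\nu/2\rceil$. Each stage uses new clients.

**Initialization.** Each client splits its samples into two parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. It sends $\hat w_l=X_{(l)}^\top y_{(l)}/n_l$ for $l=1,2$. The columns of $B_0$ are the top $k$ left singular vectors of the average of $\hat w_1\hat w_2^\top$.

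**Local update.** A round has parameters $j\in\{1,\dots,n-r\}$, $\rho\ge\sigma^2$ and $m$. Given the current orthonormal basis $B$, a client forms $G=XB$. Let $s_1^2\ge\dots\ge s_n^2$ be the eigenvalues of $GG^\top$, with orthonormal eigenvectors $\ell_1,\dots,\ell_n$ chosen as functions of $GG^\top$. The client participates if
$$s_r^2\ge c_0\max(n,k)\quad\text{and}\quad s_{n-j+1}^2\le C_0k\rho, \tag{1}$$
where $c_0,C_0$ are the absolute constants of Lemma 3. With $\Pi=\sum_{l>n-j}\ell_l\ell_l^\top$, a participant sends
$$v=\frac kr\sum_{l\le r}\frac{\ell_l^\top y}{s_l^2}\,G^\top\ell_l,\qquad u=\frac1j(I-BB^\top)X^\top\Pi y. \tag{2}$$
Thus $v$ is a rescaled minimum-norm head fitted to the $r$ best-conditioned equations. The vector $u$ uses the $j$ equations that depend least on the head.

**Server update.** The server polls clients until $m$ have participated. It averages their matrices $uv^\top$ to obtain $\Psi$, and replaces $B$ by an orthonormal basis of the range of $B+(k/\kappa)\Psi$. The algorithm fails if it runs out of clients.

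### 3.4 Performance Metric

We use $\operatorname{dist}(B,B_*)=\|(I-BB^\top)B_*\|$, the sine of the largest principal angle. This is a metric on $k$-dimensional subspaces. The target accuracy is $\varepsilon\in(0,1/10]$.

### 3.5 Extra Notations

Matrix norms are operator norms unless marked $F$. The constants $c,C$ and those in $\lesssim$ depend only on $\kappa$. For $\tau>0$, define
$$h(\tau)=\begin{cases}\dfrac{kn}{k-n+k\sqrt\tau},&n\le k,\\[2ex] \dfrac{n-k+k\sqrt\tau}{\tau},&n\ge k,\end{cases}\qquad M_*(\varepsilon)=\frac{pk^2}{\nu\,\varepsilon^2\,h(\sigma^2+\varepsilon^2)},\qquad M_0=\frac{pk^2}{\nu n}.$$
The function $h$ decreases and $\tau h(\tau)$ increases. For $n\le k$, the function $\sqrt\tau\,h(\tau)$ is nondecreasing. Also, $M_*$ is decreasing, and $M_*\ge M_0$ on $(0,1]$.

## 4 Main Results

### 4.1 A Single Round

**Proposition 1.** Fix $B$ and let $\delta=\operatorname{dist}(B,B_*)$. Then
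$$\mathbb E\,\Psi=(I-BB^\top)B_*\Lambda B_*^\top B. \tag{3}$$
For each $\zeta\in(0,1)$ there is $C_\zeta$, depending only on $\zeta$ and $\kappa$, such that $m\ge C_\zeta(k^2/r)\log^5(2k)$ implies
$$\mathbb E\|\Psi-\mathbb E\Psi\|^2\le \frac{Cp(\rho+\delta^2)}{mjr}+\frac{\zeta^2\delta^2}{k^2}. \tag{4}$$

**Insight 1) The heads need not be learned.** The mean (3) is exact even though each client recovers only a projection of its head. The variance shrinks with $\rho$ and $\delta$, so later rounds can be more accurate than earlier ones.

### 4.2 The Optimal Number of Clients

**Theorem 1.** With the parameters given in Section 6, the algorithm returns $B$ with $\operatorname{dist}(B,B_*)\le\varepsilon$ with probability at least $0.95$, provided that
$$M\ge C\Big[M_*(\varepsilon)+M_*(\max(\sigma,\varepsilon))\log\frac1\varepsilon+M_0\log^6\frac p\varepsilon\Big]. \tag{5}$$
The middle term can be omitted when $n\le k$. In every case, $M\ge CM_*(\varepsilon)\log^6(p/\varepsilon)$ suffices. The running time is polynomial in $p$ and $M$.

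**Theorem 2.** Let $p$ exceed an absolute constant. Suppose that an estimator with access to all the data of $M$ clients achieves accuracy $\varepsilon$ with probability at least $1/2$, for every $B_*$ and every law satisfying Assumption 2. Then
$$M\ge \frac{c\,M_*(\varepsilon)}{\mathcal L},\qquad \mathcal L=\begin{cases}\log p,&n>k\text{ and }\sigma<\varepsilon,\\ \log(1/\varepsilon),&n=k-1,\\ 1,&\text{otherwise.}\end{cases}$$

Theorem 2 is proved in Appendix B. For $\sigma=0$, the two theorems give the following picture.

| Samples per client | Order of $M_*(\varepsilon)$ |
|---|---|
| $n<k$ | $pk(k-n+k\varepsilon)/(n^2\varepsilon^2)$ |
| $n=k$ | $p/\varepsilon$ |
| $n>k$ | $pk/(n-k+k\varepsilon)$ |

**Insight 2) The interpolation peak helps the server.** For $n\le k-2$ and small $\tau$, $h(\tau)/k$ is of order $n/(k-n-1)$, the noise amplification factor of double descent. A small singular value of $G$ makes the head hard to fit, but it also gives an equation that is nearly free of the head. Increasing $n$ from $k/2$ to $k$ reduces the number of clients from $p/\varepsilon^2$ to $p/\varepsilon$. This happens although almost every subspace still fits all the data exactly.

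**Insight 3) Noise spreads the transition over about $k\sigma$ samples.** For $n\ge k$, fixed $\sigma>0$ and large $M$, the optimal squared error is of order
$$\frac{\sigma^2pk}{M(n-k+k\sigma)}.$$
At $\sigma=1$ the sharp transition disappears, and $M_*$ reduces to the rate of [5].

### 4.3 The Noiseless Case with $n>k$

**Theorem 3.** Let $\sigma=0$, $n\ge k+1$ and $M\ge Cpk\log^6(2p)/(n-k)$. There is an algorithm which, with probability at least $0.9$, produces bases $B^{(t)}$ with $\operatorname{dist}(B^{(t)},B_*)\le2^{-t}$ for all $t\ge0$. Each iterate takes $\operatorname{poly}(p)$ arithmetic operations.

Theorem 3 is proved in Appendix C.

**Insight 4) One extra sample permits exact recovery.** Let $\varepsilon\to0$ in Theorem 2. No finite number of clients gives exact recovery when $n\le k$. When $n>k$, at least $cpk/((n-k)\log p)$ are needed. Thus Theorem 3 is optimal in $n$, and optimal in $M$ up to logarithms.

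## 5 Proof of Proposition 1

Complete $B$ to an orthogonal matrix $[B,B_\perp]$. Put $Z=XB_\perp$, $a=B^\top B_*\alpha$ and $b=B_\perp^\top B_*\alpha$. Then $G$ and $Z$ are independent standard Gaussian matrices, and
$$y=Ga+Zb+\sigma\xi,\qquad \|a\|\le\|\alpha\|,\qquad\|b\|\le\delta\|\alpha\|.$$
We condition on participation throughout.

**The mean.** Condition (1) depends only on $GG^\top$. Given this matrix, the vectors $f_l=G^\top\ell_l/s_l$, $l\le\nu$, form a uniformly random orthonormal frame. Hence $P=\sum_{l\le r}f_lf_l^\top$ is a uniformly random projection of rank $r$, and the key step of [1] gives $\mathbb EP=(r/k)I$. By (2),
$$v=\frac kr\Big(Pa+\omega\sum_{l\le r}\frac{e_l}{s_l}f_l\Big),\qquad\omega^2=\|b\|^2+\sigma^2, \tag{6}$$
where the $e_l$ are independent standard Gaussians. So $\mathbb E[v\mid\alpha]=a$.

Since $r+j\le n$, the vectors $u$ and $v$ use orthogonal sets of equations and are independent given $(G,\alpha)$. Moreover, $\mathbb E[u\mid G,\alpha]=B_\perp b$. Therefore $\mathbb E[uv^\top\mid\alpha]=B_\perp ba^\top$, which proves (3).

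**Moments of the head.** By symmetry, $\mathbb E[Paa^\top P\mid\alpha]$ has eigenvalue $\|a\|^2\frac{r(r+2)}{k(k+2)}$ along $a$. For $k\ge2$, its eigenvalue on $a^\perp$ is $\|a\|^2\frac{r(k-r)}{k(k+2)(k-1)}$. Combining this with (6) and $s_r^2\ge c_0k$ gives
$$\mathbb E[vv^\top\mid\alpha]\preceq3aa^\top+\frac{C(1+\|\alpha\|^2)}{r}I. \tag{7}$$
The beta and chi-square moment bounds, together with the tail bound on $\|\alpha\|$, give for $q\ge2$
$$\big\|\,\|v\|\,\big\|_{L^q}\lesssim q\sqrt{k/r}. \tag{8}$$

**Decomposition of the residual.** We have $jB_\perp^\top u=Z^\top\Pi(Ga+\sigma\xi)+Z^\top\Pi Zb$. In the second term, split $Z$ along $b$ and $b^\perp$, using any fixed direction if $b=0$. This gives
$$B_\perp^\top u=\beta_1g_1+\beta_2g_2+\frac\chi j\,b,\qquad \beta_1=\frac{\|\Pi(Ga+\sigma\xi)\|}{j},\qquad\beta_2=\frac{\|b\|\sqrt\chi}{j}. \tag{9}$$
Here $\chi\sim\chi_j^2$ is independent of $(\alpha,v)$. Given $(\alpha,v,\beta_1)$, the vector $g_1$ is standard Gaussian. Given $(\alpha,v,\beta_2)$, the vector $g_2$ is standard Gaussian on $b^\perp$. We bound the three contributions separately, so their dependence is irrelevant.

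Let $P'$ project onto the span of the $f_l$ with $n-j<l\le\nu$. By (1), $\|\Pi Ga\|^2\le C_0k\rho\|P'a\|^2$. Given $\alpha$, $GG^\top$ and $(f_l,e_l)_{l\le r}$, the projection $P'$ is uniform of rank at most $j$ in a space of dimension $k-r$. This dimension is at least $k/3$ unless $k=1$, in which case $P'=0$. Hence both $\beta=\beta_1$ and $\beta=\beta_2$ satisfy, for $q\ge1$,
$$\big(\mathbb E[\beta^{2q}\mid\alpha,v]\big)^{1/q}\lesssim q\,\theta\,(1+\|\alpha\|^2),\qquad\theta:=\frac{\rho+\delta^2}{j}.$$
By (7), (8) and Assumption 2,
$$\|\mathbb E\,\beta^2vv^\top\|\lesssim\theta/r,\qquad\big\|\beta^2\|v\|^2\big\|_{L^q}\lesssim q^4\theta k/r .$$

**The Gaussian terms.** By Jensen's inequality, completing $g_2$ to a standard Gaussian vector in $\mathbb R^{p-k}$ can only increase the second moment to be bounded. For full Gaussian vectors, $\sum_i\beta_ig_iv_i^\top$ has the law of $Z'(\sum_i\beta_i^2v_iv_i^\top)^{1/2}$. Here $i$ indexes the participants and $Z'$ is an independent $(p-k)\times k$ standard Gaussian matrix. Since $\mathbb E\|Z'\|^2\lesssim p$, Lemma 2(a) yields
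$$\mathbb E\Big\|\frac1m\sum_i\beta_ig_iv_i^\top\Big\|^2\lesssim\frac{p\theta}{mr}\Big(1+\frac{k\log(2k)\log^4(2m)}{m}\Big)\lesssim\frac{p\theta}{mr}.$$

**The last term.** Its centered contribution is $B_\perp^\top B_*\cdot\frac1m\sum_i(Y_i-\mathbb EY)$, where $Y=(\chi/j)\alpha v^\top$. The prefactor has norm $\delta$. By (7) and (8), both $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ are $O(1/r)$, and $\|Y\|$ has $L^q$ norm $O(q^3\sqrt{k/r})$. Lemma 2(b) bounds the root mean square norm of the centered average by
$$C\sqrt{\frac{\log(2k)}{mr}}+C\sqrt{\frac kr}\,\frac{\log(2k)\log^3(2m)}{m}.$$
This is at most $\zeta/(2k)$ when $C_\zeta$ is large. Combining the three contributions proves (4). ∎

## 6 Proof of Theorem 1

Put $\gamma=1/(4\kappa^2)$ and $\varepsilon_t=(1-\gamma)^t\sqrt\gamma/20$. Let $T$ be the first index with $\varepsilon_T\le\varepsilon/10$. Write $\delta_t=\operatorname{dist}(B_t,B_*)$.

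**Initialization.** Let $w=B_*\alpha$. Given $w$, the vectors $\hat w_1,\hat w_2$ are independent with mean $w$, and
$$\mathbb E[\hat w_l\hat w_l^\top\mid w]=\Big(1+\frac1{n_l}\Big)ww^\top+\frac{\|w\|^2+\sigma^2}{n_l}I .$$
Thus $Y=\hat w_1\hat w_2^\top$ has mean $\Gamma=B_*\Lambda B_*^\top$, and both of its matrix second moments have norm $O(p/(n\nu))$. The $L^q$ norm of $\|Y\|$ is $O(q^3p/n)$. By Lemma 2(b), the average $\widehat\Gamma$ over $\lceil CM_0\log^4(2p)\rceil$ clients satisfies
$$\big(\mathbb E\|\widehat\Gamma-\Gamma\|^2\big)^{1/2}\le\frac{\varepsilon_0}{2\kappa k}.$$
Since $\Gamma$ has rank $k$, we have $\delta_0/(\kappa k)\le\|(I-B_0B_0^\top)\Gamma\|\le2\|\widehat\Gamma-\Gamma\|$. Hence $\mathbb E\delta_0^2\le\varepsilon_0^2$.

**Parameters.** In the round from $B_t$ to $B_{t+1}$, take $(j,\rho)$ from Lemma 3 with $\tau=\sigma^2+\varepsilon_t^2$. Set
$$m=\Big\lceil C\Big(\frac{pk^2\rho}{jr\varepsilon_t^2}+\frac{k^2}{r}\log^5(2k)\Big)\Big\rceil. \tag{10}$$
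Since $\rho\ge\varepsilon_t^2$, Proposition 1 with $\zeta=\gamma/2$ gives
$$k^2\,\mathbb E\big[\|\Psi-\mathbb E[\Psi\mid B_t]\|^2\mid B_t\big]\le\gamma^2(\varepsilon_t^2+\delta_t^2). \tag{11}$$

**The recursion.** Let $A=B_*^\top B_t$ and $\Delta=(I-B_*B_*^\top)B_t$. By (3),
$$(I-B_*B_*^\top)\Big(B_t+\frac k\kappa\mathbb E[\Psi\mid B_t]\Big)=\Delta\Big(I-\frac k\kappa A^\top\Lambda A\Big).$$
When $\delta_t\le1/2$, the eigenvalues of $(k/\kappa)A^\top\Lambda A$ lie in $[3\gamma,1]$. Also $B_t^\top\Psi=0$, so all singular values of $B_t+(k/\kappa)\Psi$ are at least one. Therefore
$$\delta_{t+1}\le(1-3\gamma)\delta_t+k\|\Psi-\mathbb E[\Psi\mid B_t]\|.$$
Define $E_t^2=\mathbb E[\delta_t^2\mathbf 1\{\delta_0,\dots,\delta_{t-1}\le1/2\}]$. By (11),
$$E_{t+1}\le(1-3\gamma)E_t+\gamma(\varepsilon_t+E_t),$$
so $E_t\le\varepsilon_t$ by induction. Markov's inequality gives
$$\mathbb P(\delta_T>\varepsilon)\le4\sum_{t<T}\varepsilon_t^2+\frac{\varepsilon_T^2}{\varepsilon^2}\le0.02 .$$

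**The number of clients.** A round polls $m/\pi$ clients on average, where $\pi$ is the probability of (1). By Lemma 3, either $\pi\ge0.8$ or $j=1$. In the latter case the second term in (10) is at most a constant times the first, since $p\ge k$. In both cases,
$$m/\pi\lesssim M_*(\varepsilon_t)+M_0\log^5(2k).$$
We sum over the $T\lesssim\log(1/\varepsilon)$ rounds, all of which have $\varepsilon_t>\varepsilon/10$.

- If $\varepsilon_t\le\max(\sigma,\varepsilon)$, then $M_*(\varepsilon_t)\le2(\varepsilon/\varepsilon_t)^2M_*(\varepsilon)$. These terms sum to $O(M_*(\varepsilon))$.
- Every other term is at most $M_*(\max(\sigma,\varepsilon))$. If $n\le k$, it is also at most $(\varepsilon/\varepsilon_t)M_*(\varepsilon)$, and these bounds sum to $O(M_*(\varepsilon))$.

By Markov's inequality, the budget (5) is exceeded with probability at most $0.03$ when $C$ is large. ∎

## 7 Conclusion

We have determined how the number of clients needed to learn a shared linear representation depends on the local sample size and the noise. Exact recovery begins at $n=k+1$, and is already computationally efficient there. Logarithmic gaps remain in some regimes. The analysis assumes isotropic Gaussian features and does not optimize the dependence on $\kappa$.

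---

# Supplemental Material

| Section | Content |
|---|---|
| A | Random matrix tools and the choice of round parameters |
| B | Proof of Theorem 2 |
| C | Proof of Theorem 3 |

## A Useful Lemmas

The first two lemmas collect known results.

**Lemma 1.** The following hold with absolute constants. Matrices in (a)–(d) are standard Gaussian, and singular values are in decreasing order.

(a) For an $N\times N$ matrix and $1\le l\le N$, $\mathbb P(s_{N+1-l}\le C_1l/\sqrt N)\ge0.9$ [15].

(b) For an $N\times N$ matrix, $\mathbb P(s_N\le t/\sqrt N)\le Ct$ (Edelman's bound; see [16]).

(c) For an $r\times N$ matrix with $r\le(N+1)/2$, $\mathbb P(s_r^2\ge c_0N)\ge0.9$. This follows from [17] for large $N$, and from $s_r>0$ in the finitely many other cases.

(d) For an $l\times N$ matrix $A$ with $l\le N-2$, $\mathbb E\operatorname{tr}(AA^\top)^{-1}=l/(N-l-1)$ (see [1, 14]).

(e) A nonzero polynomial $f$ of degree $d\ge1$ in independent Gaussians satisfies $\mathbb P(|f|\le t\|f\|_{L^2})\le Cd\,t^{1/d}$ [19]. Integrating gives $\mathbb E\log|f|\ge\log\|f\|_{L^2}-d\log(Cd)$.

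(f) If $f$ is $K$-Lipschitz on $SO(N)$ in the Frobenius norm and $N\ge3$, then $\mathbb P(f\ge\mathbb Ef+t)\le e^{-cNt^2/K^2}$ under Haar measure [20].

**Lemma 2** ([18]). Let $Y_1,\dots,Y_m$ be i.i.d. matrices with both dimensions at most $d$, and let $\bar Y$ be their average. Suppose that $\|Y\|$ has $L^q$ norm at most $Kq^a$ for all $q\ge2$, where $0\le a\le4$. Put $R=K\log(2d)\log^a(2m)/m$.

(a) If $Y\succeq0$, then $\mathbb E\|\bar Y\|\lesssim\|\mathbb EY\|+R$.

(b) With $V=\max(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|)$, we have $(\mathbb E\|\bar Y-\mathbb EY\|^2)^{1/2}\lesssim\sqrt{V\log(2d)/m}+R$.

The bounds in [18] are stated in terms of $\max_i\|Y_i\|$. Taking $q=2+\log m$ bounds its $L^2$ norm by $CK\log^a(2m)$, which gives the form above.

**Lemma 3.** Take $c_0$ from Lemma 1(c) and $C_0=9C_1^2$. For each $\tau\in(0,2]$ there are explicit $j\in\{1,\dots,n-r\}$ and $\rho\ge\tau$ such that the probability $\pi$ of (1) satisfies
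$$\pi j/\rho\ge c\,h(\tau).$$
Moreover, either $\pi\ge0.8$ or $j=1$.

*Proof.* Put $N=\max(n,k)$, $D=|n-k|$ and $x=D+k\sqrt\tau$. Deleting rows or columns cannot increase any singular value. So the first condition in (1) has probability at least $0.9$, by Lemma 1(c).

*Case 1: $n>k$ and $D\ge k\sqrt\tau$.* Take $j=D$ and $\rho=\tau$. Then $s_{n-j+1}=0$, and $j/\rho\ge h(\tau)/2$.

*Case 2: Case 1 fails and $x\ge1$.* Here $x\le3k$ and $h(\tau)\le4k\nu/x$. Take $j=\min(\lceil x\rceil,n-r)$ and $\rho=x^2/k^2$. Embed $G$ in an $N\times N$ Gaussian matrix and apply Lemma 1(a) with $l=N-n+j\le3x$. This gives $\pi\ge0.8$. Since $n-r\ge n/3$, we have $j\ge\nu x/(9k)$. Hence $j/\rho\ge k\nu/(9x)\ge h(\tau)/36$.

*Case 3: $x<1$.* Then $n=k$. Take $j=1$ and $\rho=\tau$. Let $G'$ consist of the first $k-1$ rows of $G$, and let $g^\top$ be the last row. With probability at least $0.8$,
$$s_r(G')^2\ge c_0k,\qquad s_{k-1}(G')\le2C_1/\sqrt k.$$
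Consider $z=(-(G'^+)^\top g,\,1)$, where $+$ denotes the pseudoinverse. Let $\eta_1$ and $\eta_2$ be the coordinates of $g$ along the kernel of $G'$ and along its last nonzero right singular direction. Then $\|G^\top z\|=|\eta_1|$ and $\|z\|\ge|\eta_2|/s_{k-1}(G')$. Thus
$$s_k(G)\le s_{k-1}(G')\,|\eta_1/\eta_2|.$$
The ratio is standard Cauchy and independent of $G'$. Its absolute value is at most $k\sqrt\tau$ with probability at least $k\sqrt\tau/2$. Therefore $\pi\ge0.4k\sqrt\tau$, and $\pi j/\rho\ge0.4h(\tau)$. ∎

**Lemma 4.** Let $G$ be an $n\times k$ standard Gaussian matrix, $S=GG^\top/k$ and $W_\tau=(S+\tau I)^{-1}$, with $0<\tau\le2$. Then
$$\mathbb E\operatorname{tr}[(I-S)W_\tau]\le\frac{2\nu}{k}\,\mathbb E\operatorname{tr}W_\tau .$$
Also, $\mathbb E\operatorname{tr}W_\tau\lesssim h(\tau)$ if $n\ne k-1$, and $\mathbb E\operatorname{tr}W_\tau\lesssim h(\tau)\log(4/\tau)$ if $n=k-1$. These bounds hold for all $n,k\ge1$.

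*Proof.* Gaussian integration by parts in each column of $G$ gives
$$\mathbb E\operatorname{tr}(SW_\tau)=\mathbb E\operatorname{tr}W_\tau-\frac1k\,\mathbb E\big[\operatorname{tr}W_\tau\operatorname{tr}(SW_\tau)+\operatorname{tr}(SW_\tau^2)\big].$$
The first claim follows from $\operatorname{tr}(SW_\tau)\le\nu$ and $SW_\tau^2\preceq W_\tau$.

Suppose next that $n=k$. For $l\ge2$, treat the smallest $l$ singular values separately, and compare any others with those of the first $k-l$ rows. Lemma 1(d) gives
$$\mathbb E\operatorname{tr}W_\tau\le l\,\mathbb E\frac1{\tau+s_k^2/k}+\frac{k^2}{l-1}.$$
If $k\sqrt\tau\ge1$, take $l=\lceil k\sqrt\tau\rceil+1$ and bound the expectation by $1/\tau$. Otherwise take $l=2$. Lemma 1(b) gives $\mathbb P(s_k^2/k\le t^2)\le Ckt$, so the expectation is $O(k/\sqrt\tau)$. In both cases,
$$\mathbb E\operatorname{tr}W_\tau\lesssim k/\sqrt\tau\qquad(n=k). \tag{12}$$

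For $n>k$, we have $\operatorname{tr}W_\tau=(n-k)/\tau+\operatorname{tr}(G^\top G/k+\tau I)^{-1}$. Keeping only $k$ rows increases the last trace, so (12) applies to it.

For $n<k$, adding rows can only increase a given diagonal entry of $W_\tau$. Thus (12) gives $\mathbb E\operatorname{tr}W_\tau\lesssim n/\sqrt\tau$. If $n\le k-2$, Lemma 1(d) also gives the bound $kn/(k-n-1)$. If $n=k-1$, the Schur complement bounds each diagonal entry by a variable distributed as $(\tau+\chi_2^2/k)^{-1}$. This gives the bound $Ckn\log(4/\tau)$. Taking the smaller bound in each case finishes the proof. ∎

## B Proof of Theorem 2

For $H\in\mathbb R^{(p-k)\times k}$, define
$$B_H=\begin{bmatrix}I\\H\end{bmatrix}(I+H^\top H)^{-1/2}.$$
A direct computation gives
$$\operatorname{dist}(B_H,B_{H'})=\big\|(I+H'H'^\top)^{-1/2}(H-H')(I+H^\top H)^{-1/2}\big\|. \tag{13}$$
This is at most $\|H-H'\|$. It is at least $\|H-H'\|/2$ when $\|H\|,\|H'\|\le1$.

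Take $B_*=B_H$ and $\alpha_i=(I+H^\top H)^{1/2}a_i$ with $a_i\sim\mathcal N(0,I/k)$. Assumption 2 holds whenever $\|H\|\le1$. Writing $X_i=[G_i,Z_i]$, the labels are
$$y_i=(G_i+Z_iH)a_i+\sigma\xi_i .$$

**Step 1: the information required.** Let $s=8\varepsilon$, and let $Q$ consist of the first $k$ columns of a Haar matrix in $SO(p-k)$. We will use priors with $\|H-sQ\|\le\varepsilon$. A successful estimator is then within $2\varepsilon$ of $B_{sQ}$.

If one subspace is within $2\varepsilon$ of both $B_{sQ}$ and $B_{sQ'}$, then (13) gives $\|Q-Q'\|\le1$. This implies $\operatorname{tr}(Q'^\top Q)\ge k/2$. For fixed $Q'$, Lemma 1(f) bounds the probability of that event by $e^{-cpk}$.

Thus the event $\operatorname{dist}(\widehat B,B_{sQ})\le2\varepsilon$ has probability at least $1/2$ under the joint law of $Q$ and the data. It has probability at most $e^{-cpk}$ under the product of their marginals. By data processing, for large $p$,
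$$I(Q;y\mid X)\gtrsim pk. \tag{14}$$
We now bound this information from above by comparison with one reference law, as in [21]. Differential entropy is denoted by $\operatorname{Ent}$.

**Step 2: the case $n\le k$ or $\sigma\ge\varepsilon$.** Take $H=sQ$. With $S=GG^\top/k$, define
$$\Phi(z)=\mathbb E\log\det\big((1+s^2-z)S+(\sigma^2+z)I\big),\qquad0\le z\le s^2 .$$
For one client, $\mathbb E[yy^\top\mid G]=S+(\sigma^2+s^2)I$. Given $(X,Q)$, the clients' labels are independent Gaussian vectors. Moreover, $G+ZH$ has the law of $\sqrt{1+s^2}\,G$. The Gaussian maximum-entropy bound therefore gives
$$I(Q;y\mid X)\le\frac M2\big(\Phi(s^2)-\Phi(0)\big).$$
Put $\lambda=1+s^2-z\in[1,2]$. By Lemma 4,
$$\Phi'(z)=\frac1\lambda\mathbb E\operatorname{tr}\big[(I-S)W_{(\sigma^2+z)/\lambda}\big]\le\frac{2\nu}k\,\mathbb E\operatorname{tr}W_{(\sigma^2+z)/2}.$$
If $\sigma\ge\varepsilon$, then $h((\sigma^2+z)/2)\le4h(\sigma^2+\varepsilon^2)$. If $n\le k$, then $h((\sigma^2+z)/2)\le s\sqrt{2/z}\,h(\sigma^2+\varepsilon^2)$. Integrate over $z$, including the factor $\log(8/z)$ when $n=k-1$. The result is
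$$I(Q;y\mid X)\lesssim\mathcal L\,\frac{M\nu}{k}\,\varepsilon^2h(\sigma^2+\varepsilon^2)=\mathcal L\,pk\,\frac{M}{M_*(\varepsilon)}.$$
Together with (14), this proves the claim in this case.

**Step 3: the case $n>k$ and $\sigma<\varepsilon$.** Let $D=n-k$, so that $M_*(\varepsilon)\le2pk/(D+k\varepsilon)$. We may give the estimator noiseless labels, since it can add noise itself. We may also assume $MD\le k(p-k)/2$, since otherwise the claim already holds.

Exact labels are singular given $(X,H)$, so we add a small perturbation to the prior. We have $\lceil M/k\rceil D\le p-k$. Hence we can assign to each client $D$ positions within one column of $H$, with no position used twice. Let $H=sQ+U$, where the entries of $U$ in these $L=MD$ positions are independent and uniform on $[-\varepsilon/p,\varepsilon/p]$. Its other entries are zero. Then $\|U\|\le\varepsilon$ and $\|H\|\le9\varepsilon<1$.

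The maximum-entropy bound gives
$$\operatorname{Ent}(y\mid X)\le\frac M2\,\mathbb E\log\det\big(2\pi e\,(S+81\varepsilon^2I)\big). \tag{15}$$

For a lower bound, fix $(X,Q)$. The map $(U,a_1,\dots,a_M)\mapsto y$ is a polynomial map from $\mathbb R^{Mn}$ to itself. Each of the $n$ equations of client $i$ is affine in $U$ and linear in $a_i$. The multihomogeneous Bézout theorem [22] bounds the number of isolated preimages of a point by the coefficient of $x_0^L\prod_ix_i^k$ in $\prod_i(x_0+x_i)^n$. This coefficient is $\binom nk^M\le p^L$. We show below that the Jacobian $J$ is almost surely nonsingular. The change-of-variables formula then gives
$$\operatorname{Ent}(y\mid X,Q)\ge L\log\frac{2\varepsilon}p+\frac{Mk}2\log\frac{2\pi e}k+\mathbb E\log|\det J|-L\log p. \tag{16}$$

Put $K_i=G_i+Z_iH$, so that $dy_i=K_i\,da_i+Z_i\,dU\,a_i$. Splitting each block along the range of $K_i$ and its orthogonal complement makes $J$ block triangular. Hence
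$$|\det J|=|\det R|\prod_i\det(K_i^\top K_i)^{1/2}.$$
The $L\times L$ matrix $R$ has rows $dU\mapsto z_{il}^\top\,dU\,a_i$. Here $z_{il}=Z_i^\top o_{il}$, and $o_{i1},\dots,o_{iD}$ is an orthonormal basis of $\ker K_i^\top$ chosen as a function of $K_i$.

Given $H$, Gaussian conditioning shows that the $z_{il}$ are i.i.d. $\mathcal N(0,(I+HH^\top)^{-1})$ and independent of the $a_i$. This covariance is at least $I/2$. So $z_{il}=z'_{il}/\sqrt2+z''_{il}$, with $z'_{il}$ standard Gaussian and $z''_{il}$ independent and centered. By multilinearity, averaging $\det R$ over $z''$ gives $2^{-L/2}\det R(z',a)$.

The polynomial $\det R(z',a)$ has integer coefficients and is homogeneous of degree $L$ in each of $z'$ and $a$. It is nonzero, because the coordinate vectors of the assigned positions make $R$ a permutation matrix. A nonzero homogeneous polynomial with integer coefficients has standard Gaussian $L^2$ norm at least one, as its top Hermite component shows. Therefore $\|\det R\|_{L^2}\ge(2k)^{-L/2}$ given $H$. Since $L\le p^2$, Lemma 1(e) yields
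$$\mathbb E\log|\det R|\ge-CL\log p .$$

The rows of $K_i$ have covariance at least $I$, so $\mathbb E\log\det(K_i^\top K_i)\ge\mathbb E\log\det(G^\top G)$. Subtract (16) from (15). The terms $L\log\varepsilon$ cancel, leaving
$$I(Q;y\mid X)\le\frac M2\int_0^{81\varepsilon^2}\mathbb E\operatorname{tr}\big(G^\top G/k+zI\big)^{-1}dz+CL\log p .$$
By (12), this is at most $CM(k\varepsilon+D\log p)$. Now (14) gives $M\gtrsim M_*(\varepsilon)/\log p$. ∎

## C Proof of Theorem 3

Let $D=n-k$. First apply Theorem 1 with $\varepsilon=(2p)^{-C'}$, where $C'$ is chosen below. Both $M_*(\varepsilon)$ and $M_0$ are at most $pk/D$, so this fits the budget. Condition on an output $B$ with $\operatorname{dist}(B,B_*)\le\varepsilon$.

Take $m=\lceil Cpk\log^3(2p)/D\rceil$ new clients, which will be reused in every iteration. Define $G_i=X_iB$, $Z_i=X_iB_\perp$ and
$$F(H,a_1,\dots,a_m)=\big((G_i+Z_iH)a_i-y_i\big)_{i\le m}.$$
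We use the Euclidean norm on all the variables. The map $F$ vanishes at $x_*=(H_*,a^*)$, where
$$H_*=B_\perp^\top B_*(B^\top B_*)^{-1},\qquad a_i^*=B^\top B_*\alpha_i,\qquad\|H_*\|_F\le2\sqrt k\,\varepsilon .$$

**Conditioning of the derivative.** Let $\Pi_i$ project onto $\ker G_i^\top$, and set
$$Y_i=\frac{Z_i^\top\Pi_iZ_i}{D}\otimes a_i^*a_i^{*\top}.$$
The two factors are independent, and $Z_i^\top\Pi_iZ_i$ is a Wishart matrix with $D$ degrees of freedom. Therefore
$$\mathbb EY\succeq\frac{3I}{4\kappa k},\qquad\|\mathbb EY^2\|\lesssim\frac p{Dk},\qquad\big\|\,\|Y\|\,\big\|_{L^q}\lesssim\frac{q^2p}D .$$
By Lemma 2(b) and Markov's inequality, with probability at least $0.99$,
$$\sum_i\|\Pi_iZ_iHa_i^*\|^2\ge\frac{mD}{4\kappa k}\|H\|_F^2\quad\text{for all }H. \tag{17}$$
Lemma 1(b) and a union bound show that, with probability at least $0.99$, all of $s_k(G_i)^{-1}$, $\|X_i\|$ and $\|\alpha_i\|$ are at most $(2p)^C$. Work on these two events. None of the exponents $C$ below depends on $C'$.

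The derivative of $F$ at $(0,a^*)$ sends $(dH,da)$ to $(G_i\,da_i+Z_i\,dH\,a_i^*)_i$. Applying $\Pi_i$ and (17) bounds $\|dH\|_F$ by $(2p)^C$ times the norm of this image. Applying $G_i^+$ then gives the same kind of bound for $\|da\|$. So this derivative has smallest singular value at least $(2p)^{-C}$.

**Convergence.** Start from $x_0=(0,(G_i^+y_i)_i)$. Since $G_i^+y_i-a_i^*=G_i^+Z_iH_*a_i^*$, both $x_0$ and $(0,a^*)$ lie within $(2p)^C\varepsilon$ of $x_*$. The derivative $F'$ is $(2p)^C$-Lipschitz. For large $C'$, it follows that $\|x_0-x_*\|\le1$, that $J_0=F'(x_0)$ is injective, and that
$$\|F'(x)-J_0\|\le\tfrac12s_{\min}(J_0)\quad\text{whenever }\|x-x_*\|\le\|x_0-x_*\|.$$
Run the simplified Newton iteration $x_{t+1}=x_t-J_0^+F(x_t)$. Then
$$x_{t+1}-x_*=J_0^+\int_0^1\big[J_0-F'(x_*+z(x_t-x_*))\big](x_t-x_*)\,dz ,$$
so $\|x_t-x_*\|\le2^{-t}$ by induction. Let $H_t$ be the first component of $x_t$, and let $B^{(t)}$ be an orthonormal basis of the range of $B+B_\perp H_t$. By (13), $\operatorname{dist}(B^{(t)},B_*)\le2^{-t}$. The total failure probability is at most $0.07$. ∎
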